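\documentclass[reqno]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{openproblem}{Open problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\one}{\mathbf{1}}
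\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Bin}{Bin}

\title[Sampling makes Kantorovich potentials almost unique]{Sampling Makes Kantorovich Potentials Almost Unique:\\ Optimal Exponents for Lipschitz Costs, With and Without Connectedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the dual optimal transport problem is from having a unique solution when one marginal is the empirical measure of $N$ independent points.

Qualitatively, for every continuous cost on compact spaces, the $L^\infty$ diameter of the set of Kantorovich potentials, modulo constants, tends to zero in expectation, uniformly in the second marginal. Neither connectedness nor differentiability is needed, and the limit problem may have many solutions.

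Quantitatively, let the cost be Lipschitz and let balls of radius $r$ have mass at least of order $r^s$. If the support is connected, the diameter is at most $N^{-1/\max(s,2)+o(1)}$ with overwhelming probability. For an arbitrary support and $s>1$, its expectation is $O(N^{-1/(3s)})$. Both exponents are optimal. The first bound has extensions to approximate optimisers and to unbounded targets. It rests on an estimate for the expected volume of low-dimensional projections of the optimal set.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $(\X,\dd)$ be a compact metric space, $\Y$ a Polish space and $c:\X\times\Y\to\R$ a continuous cost. To transport $\rho\in\PP(\X)$ to $\mu\in\PP(\Y)$ optimally is to solve
\begin{equation}\label{eq:primal}
\min_{\gamma\in\Pi(\rho,\mu)}\int c\di\gamma
\end{equation}
over the couplings of $\rho$ and $\mu$. We always suppose that $c(x,\cdot)\in L^1(\mu)$ for each $x$. The dual problem is
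\begin{equation}\label{eq:dual}
\max\Big\{\int\phi\di\rho+\int\psi\di\mu\ :\ \phi(x)+\psi(y)\le c(x,y)\ \text{ on }\spt\rho\times\Y\Big\}.
\end{equation}
The functions $\phi$ occurring in optimal pairs are the \emph{Kantorovich potentials}, and they form a set $\Phi_c(\rho,\mu)$. Ford \cite{Ford} proposed to measure their failure to be unique by
\[
\diam_{L^\infty}(\Phi_c(\rho,\mu)):=\sup_{\phi_0,\phi_1\in\Phi_c(\rho,\mu)}\ \inf_{l\in\R}\|\phi_0-\phi_1-l\|_{L^\infty(\rho)} .
\]

In statistics and computation, $\rho$ is replaced by the empirical measure $\rho_N=\frac1N\sum_{i=1}^N\delta_{X_i}$ of an i.i.d.\ sample. In that setting \cite[Theorem 1.8]{Ford} gives
\begin{equation}\label{eq:ford}
\E\big[\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\big]\le C\Big(\frac{\log N}{N}\Big)^{\frac{\alpha}{s(1+\alpha)}}
\end{equation}
under three hypotheses: the cost is $\mathcal C^{1,\alpha}$, the set $\spt\rho\subseteq\R^d$ is connected by arcs of uniformly bounded length and curvature, and balls of radius $r$ centred on it have mass at least of order $r^s$. These hypotheses force uniqueness in the limit problem, and the proof sees the sample only through its Hausdorff distance to $\spt\rho$. We answer two questions.
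\begin{enumerate}[label=(\Roman*)]
\item What is really needed for $\diam_{L^\infty}(\Phi_c(\rho_N,\mu))$ to tend to zero?
\item What is the optimal exponent in the rate of convergence?
\end{enumerate}
The answers come from a different mechanism. The fluctuations of the sample select a potential, whether or not the limit problem has a unique one.

\subsection{Contributions to qualitative uniqueness}

On compact spaces, none of the three hypotheses is needed.

\begin{theorem}\label{thm:qual}
Let $\X$ and $\Y$ be compact, let $c$ be continuous, and let $\rho\in\PP(\X)$. Then
\[
\lim_{N\to\infty}\ \sup_{\mu\in\PP(\Y)}\E\big[\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\big]=0 .
\]
\end{theorem}

There is no deterministic version of this statement. If $c=\dd$ and the two marginals are equal, then every $1$-Lipschitz function is optimal, however finely the marginals fill $\X$. For the same reason, the supremum cannot be moved inside the expectation. The target may depend on $N$ and, by conditioning, it may be random and independent of the sample. Thus our upper bounds cover transport between two independent samples of any sizes.

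\subsection{Contributions to quantitative uniqueness}

We write $B(x,r)$ for closed balls.

\begin{assumption}\label{ass}
\hfill
\begin{enumerate}[label=(\roman*)]
\item $\diam\X\le1$, and $|c(x,y)-c(x',y)|\le\dd(x,x')$ for all $x,x'\in\X$ and $y\in\Y$.
\item There are $m_0,s>0$ with $\rho(B(x,r))\ge m_0r^s$ for all $x\in\X$ and $0<r\le1$.
\end{enumerate}
\end{assumption}

Up to scaling, (i) only says that the cost is Lipschitz in its first variable. Throughout,
\[
\bar s:=\max(s,2),\qquad \Lambda_N:=\exp\big(\sqrt{\log N\,\log\log N}\big)=N^{o(1)} .
\]
The following is the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold and let $\X$ be connected. There is $N_0=N_0(m_0,s)$ such that for each $N\ge N_0$ and each $\mu$, with probability at least $1-\exp(-(\log N)^{3/2})$,
\begin{equation}\label{eq:main}
\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\le\Lambda_N^{11}\,N^{-1/\bar s}.
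\end{equation}
Suppose also that $\rho(B(x_0,r))\le M_0r^s$ for some $x_0\in\X$, some $M_0$ and all $r>0$. Then
\begin{equation}\label{eq:sharp}
\sup_{\Y,c,\mu}\ \E\big[\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\big]=N^{-1/\bar s+o(1)},
\end{equation}
where the supremum is over all targets and all costs satisfying Assumption \ref{ass}(i).
\end{theorem}

For $s\ge2$ the exponent is at least twice the one in \eqref{eq:ford}, and it does not depend on the smoothness of the cost. For the uniform measure on $[0,1]^d$, $d\ge2$, it is optimal even for the quadratic cost (Example \ref{ex:corner}). The theorem also covers the following cases, to which \eqref{eq:ford} does not apply.
\begin{itemize}
\item Monge's cost $\|x-y\|$, whose limit potentials are often far from unique.
\item The concave costs $\|x-y\|^p$, $0<p<1$. One takes the cost as the metric and replaces $s$ by $s/p$.
\item Supports without rectifiable curves. The Brownian graph measure of \cite[Section 1.5]{Ford} satisfies (ii) for every $s>2$, by H\"older continuity of the path. Its rate is therefore $N^{-1/2+o(1)}$.
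\end{itemize}

Without connectedness there is still a polynomial rate. For $s\ge2$, the optimal exponent is divided by exactly three.

\begin{theorem}\label{thm:disconnected}
Let Assumption \ref{ass} hold with $s>1$. There is $C=C(m_0,s)$ such that for all $N$ and $\mu$,
\[
\E\big[\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\big]\le C\,N^{-1/(3s)} .
\]
For every $s>1$, this order is attained along $N=8^j$ on a Cantor set, with $c=\dd$ and $\mu=\rho$.
\end{theorem}

Estimate \eqref{eq:main} is a special case of a coercivity property of the dual objective. Let $\LL$ be the set of $1$-Lipschitz functions on $\X$. For $\phi\in\LL$, $\nu\in\PP(\X)$ and $\tau\ge0$, put
\begin{gather*}
\phi^c(y):=\min_{x\in\X}\big(c(x,y)-\phi(x)\big),\qquad \K_\nu(\phi):=\int\phi\di\nu+\int\phi^c\di\mu,\\
\Phi^\tau(\nu):=\big\{\phi\in\LL:\K_\nu(\phi)\ge\max\nolimits_\LL\K_\nu-\tau\big\}.
\end{gather*}
Writing $\osc f=\sup f-\inf f$, we measure the set of $\tau$-optimal empirical potentials by
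\[
D_N(\tau):=\sup\big\{\osc(\phi_0-\phi_1):\phi_0,\phi_1\in\Phi^\tau(\rho_N)\big\}.
\]
Call $\X$ \emph{$\sigma$-connected} if any two of its points are joined by a finite chain in $\X$ with steps of length at most $\sigma$. A connected space is $\sigma$-connected for every $\sigma>0$. A subset of $\R^d$ at Hausdorff distance $d_H$ from a connected set is $\sigma$-connected for every $\sigma>2d_H$.

\begin{theorem}\label{thm:approx}
Let Assumption \ref{ass} hold and let $\X$ be $\sigma$-connected. For each $N\ge N_0(m_0,s)$ and each $\mu$, with probability at least $1-\exp(-(\log N)^{3/2})$,
\begin{equation}\label{eq:approx}
\forall\tau\ge0,\qquad D_N(\tau)\le\Lambda_N^{11}\max\Big\{\sigma,\ N^{-1/\bar s},\ (N\tau^2)^{1/(\bar s+2)}\Big\}.
\end{equation}
\end{theorem}

On a connected support, solving the dual problem to accuracy $N^{-1/2-\varepsilon}$ therefore determines the potential uniformly. The power of $\tau$ is optimal for $s\ge2$ (Example \ref{ex:tau}). We record two consequences. The first shows that the potentials resist an adversarial change of $N^{1/2-\varepsilon}$ sample points. Here $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$.

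\begin{corollary}\label{cor:stable}
Under the hypotheses of \eqref{eq:main}, and with the same probability, the following holds for all $t\ge1/N$ and all $\rho',\mu'$ with $\|\rho'-\rho_N\|_{TV}+\|\mu'-\mu\|_{TV}\le t$. If $\phi\in\Phi^0(\rho_N)$, and $\phi'$ maximises $\chi\mapsto\int\chi\di\rho'+\int\chi^c\di\mu'$ on $\LL$, then
\[
\osc(\phi-\phi')\le\Lambda_N^{22}\,(Nt^2)^{1/\bar s}.
\]
\end{corollary}

The second answers, for empirical sources, the question in \cite[Section 1.5]{Ford} about quantitative uniqueness for $p$-costs and unbounded targets.

\begin{corollary}\label{cor:unbounded}
Let $\X\subseteq\R^d$ be compact and connected, and let $\rho$ satisfy Assumption \ref{ass}(ii). Let $c(x,y)=\|x-y\|^p$ with $p\ge1$, and let $\mu\in\PP(\R^d)$ satisfy $\int\|y\|^q\di\mu\le M$ with $q\ge p$ and $M>0$. For $N\ge N_0(m_0,s)$, with probability at least $1-\exp(-(\log N)^{3/2})$,
\[
\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\le C(\X,p,q,M)\,\Lambda_N^{22}\,N^{\frac{p-1}{q}-\frac1{\bar s}} .
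\]
In particular, if all moments of $\mu$ are finite, the diameter is at most $N^{-1/\bar s+o(1)}$.
\end{corollary}

\subsection{The volume of the set of Kantorovich potentials}

We sketch the argument for $s\ge2$, ignoring factors $N^{o(1)}$. Fix $a,a'\in\X$. The optimal values of $\phi(a)-\phi(a')$ form an interval. If mass is moved from $a'$ to $a$, the new interval lies to the right of the old one. If the sample contained a random number of points at $a$, spread over $\sqrt N$ values, the mean length of the interval would thus be $O(N^{-1/2})$.

The sample does not offer this. Its fluctuation within distance $r$ of $a$ may be only $S=\sqrt{Nr^s}$ points, and treating these points as if they were at $a$ causes an error $r$ per point. Any single choice of $r$ gives at best the rate $N^{-1/(s+2)}$. We use all radii together, as the digits of one integer, with the larger balls supplying the leading digits. When two such integers differ by $S$, the total error is about $rS\le N^{-1/s}S^2$. An error that is quadratic in $S$ can be removed by a linear shift of the intervals.

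The construction works for $k$ differences at once. It shows that the projection of the optimal set on any $k$ fixed differences has expected volume at most $(N^{-1/s+o(1)})^k$ (Proposition \ref{prop:volume}). This step does not use connectedness.

Now suppose that two potentials differ by a function $f$ of large oscillation. On a connected space, $f$ takes all intermediate values. The layers between its level sets can be added to a potential independently of each other, so some $k$-dimensional projection contains a large cube. For $k\approx\log N$, this is unlikely enough to allow a union bound.

\subsection{Related works}

Deterministic uniqueness criteria are given in \cite[Proposition 7.18]{Santambrogio}, \cite{SHM} and \cite{Ford}. They combine differentiability of the cost with connectedness of a support or of an associated graph. Quantitative uniqueness of primal solutions is treated in \cite{Ford2}. Stability estimates such as \cite{DM}, and the convergence rates for empirical quadratic potentials in \cite{GMS}, compare with a limit potential that is unique.

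In economics, the dual optimal set is the core of an assignment market \cite{SS}. Gretsky, Ostroy and Zame \cite{GOZ} proved generic uniqueness in continuum markets. Rates for the size of the core of random markets were obtained by Kanoria, Saban and Sethuraman \cite{KSS}, for finitely many types with independent productivity terms, and by Hassidim and Romm \cite{HR}, for independent match values.

The closest precedent for the selection effect is due to Caponnetto and Rakhlin \cite{CR}. They showed that over a Donsker class, the $o(N^{-1/2})$-approximate empirical risk minimisers have vanishing $L^2$ diameter, even when the population minimiser is not unique. Their proof passes to a Gaussian limit, following \cite{KP}. The Lipschitz class is in general not Donsker when $s\ge2$, and we use no Gaussian approximation.

Several ingredients of our proofs are classical. The one-scale bound is in the spirit of the Littlewood--Offord lemma \cite{Erdos} and the isolation lemma \cite{MVV}. Separating the values of a monotone map by a linear shift is Minty's device \cite{Minty}, and adding up their volumes is the idea behind the Monge--Amp\`ere measure. Lemma \ref{lem:cube} is a form of the lattice property of \cite{SS}, written with truncations as in the theory of nonlinear Dirichlet forms \cite{CG}. Controlling a function through the joint probability of several large increments goes back to Chentsov \cite{Chentsov}. We believe that the multiscale digit coupling and the resulting volume bound are new.

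\subsection{Open problems}

Our results concern empirical measures, and do not settle the deterministic open problems of \cite{Ford}. They also leave two questions about the rate.

\begin{openproblem}
Can $\Lambda_N$ be replaced by a power of $\log N$ in Theorem \ref{thm:main}?
\end{openproblem}

\begin{openproblem}
For $s<2$, what is the optimal exponent on connected supports among $\mathcal C^{1,\alpha}$ costs?
\end{openproblem}

\subsection{Structure of the paper}
\begin{itemize}
\item Section \ref{sec:prelim} reduces the problem to Lipschitz potentials and describes how we resample.
\item Section \ref{sec:qual} proves a one-scale estimate and Theorem \ref{thm:qual}.
\item Section \ref{sec:geometry} bounds the volume of projections of the optimal set from below and from above.
\item Section \ref{sec:quant} proves the quantitative results and their optimality.
\end{itemize}

\section{Kantorovich potentials}\label{sec:prelim}

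In this section, Assumption \ref{ass}(i) holds and $\spt\rho=\X$.

\subsection{Lipschitz representatives}

For $\phi\in\LL$ and any $x\in\X$, the function $\phi^c$ is continuous and differs from $c(x,\cdot)$ by a bounded function. Hence $\K_\nu$ is finite. It is also concave, continuous for the uniform norm, and unchanged by adding constants. By the Arzel\`a--Ascoli theorem, $\Phi^\tau(\nu)$ is non-empty, convex, and compact modulo constants. The map $(X_1,\dots,X_N)\mapsto\Phi^\tau(\rho_N)$ has a closed graph. The diameters and volumes considered below are therefore upper semicontinuous in the sample, and so measurable.

\begin{lemma}\label{lem:rep}
If $\nu$ has finite support, then $\Phi_c(\nu,\mu)$ consists of the restrictions to $\spt\nu$ of the elements of $\Phi^0(\nu)$. In particular,
\[
\diam_{L^\infty}(\Phi_c(\rho_N,\mu))\le\tfrac12D_N(0)\le1 .
\]
\end{lemma}

\begin{proof}
Let $(\phi,\psi)$ be admissible for the marginals $(\nu,\mu)$, and set $\tilde\phi=\inf_y(c(\cdot,y)-\psi(y))$. This is an infimum of $1$-Lipschitz functions, and $\tilde\phi\ge\phi$ on $\spt\nu$. So $\tilde\phi\in\LL$, and $\tilde\phi^c\ge\psi$ by definition. Conversely, $(\chi,\chi^c)$ is admissible for every $\chi\in\LL$. The value of \eqref{eq:dual} is thus $\max_\LL\K_\nu$. If $(\phi,\psi)$ is optimal, it follows that $\tilde\phi\in\Phi^0(\nu)$ and $\tilde\phi=\phi$ on $\spt\nu$.
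\end{proof}

\subsection{Moving sample points between balls}\label{sec:coupling}

Take a finite set of labels $\alpha$. For each one, fix two points $a_\alpha^+,a_\alpha^-$, a radius $r_\alpha>0$ and a weight $\kappa_\alpha\ge0$. Let $\rho^\pm_\alpha$ be $\rho$ conditioned on $B(a^\pm_\alpha,r_\alpha)$, and suppose that
\begin{equation}\label{eq:dominate}
\sum_\alpha\kappa_\alpha\,\frac{\rho_\alpha^++\rho_\alpha^-}{2}\le\rho .
\end{equation}
Each sample point can then be drawn as follows. With probability $\kappa_\alpha$ it receives the label $\alpha$, and a fair coin decides whether it is drawn from $\rho_\alpha^+$ or from $\rho_\alpha^-$. With the remaining probability it has no label, and is drawn from the normalised difference of the two sides of \eqref{eq:dominate}.

Condition on the labels of the $N$ points. For each $\alpha$, select $n_\alpha$ of the indices labelled $\alpha$, by a rule depending only on the labels. Let $\eta$ be the sum of the Dirac masses at all unselected points. Draw independent points $\xi^\pm_{\alpha,l}\sim\rho^\pm_\alpha$ for $1\le l\le n_\alpha$. For integer vectors $u$ with $0\le u_\alpha\le n_\alpha$, define
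\[
\nu_u:=\frac1N\Big(\eta+\sum_\alpha\Big[\sum_{l\le u_\alpha}\delta_{\xi^+_{\alpha,l}}+\sum_{l>u_\alpha}\delta_{\xi^-_{\alpha,l}}\Big]\Big).
\]

\begin{lemma}\label{lem:coupling}
Conditionally on the labels, the following hold.
\begin{enumerate}[label=(\roman*)]
\item Let $U_\alpha\sim\Bin(n_\alpha,\frac12)$ be independent of each other and of the family $(\nu_u)_u$. Then $\nu_U$ has the same law as $\rho_N$.
\item If $\phi\in\Phi^\tau(\nu_u)$, $\phi'\in\Phi^\tau(\nu_{u'})$ and $f=\phi-\phi'$, then
\begin{equation}\label{eq:monotone}
\sum_\alpha(u_\alpha-u'_\alpha)\big(f(a^+_\alpha)-f(a^-_\alpha)\big)\ge-4\sum_\alpha r_\alpha|u_\alpha-u'_\alpha|-2N\tau .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $U_\alpha$ count the selected points of label $\alpha$ whose coin chose $\rho_\alpha^+$. Given the coins, the points are independent with the prescribed laws, and the empirical measure does not depend on their order.

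For (ii), add the inequalities $\K_{\nu_u}(\phi)\ge\K_{\nu_u}(\phi')-\tau$ and $\K_{\nu_{u'}}(\phi')\ge\K_{\nu_{u'}}(\phi)-\tau$. The integrals against $\mu$ cancel, leaving
\[
N\int f\di(\nu_u-\nu_{u'})\ge-2N\tau .
\]
Increasing $u_\alpha$ by one adds a term $f(\xi^+_{\alpha,l})-f(\xi^-_{\alpha,l})$ to $N\int f\di\nu_u$. As $f$ is $2$-Lipschitz, this term is within $4r_\alpha$ of $f(a_\alpha^+)-f(a_\alpha^-)$.
\end{proof}

We will use the standard bound
\begin{equation}\label{eq:binomial}
\max_u\Prob\big(\Bin(n,\tfrac12)=u\big)\le(n+1)^{-1/2}.
\end{equation}
An \emph{$h$-net} will mean a maximal subset of $\X$ with pairwise distances greater than $h$. Every point of $\X$ lies within distance $h$ of it. Under Assumption \ref{ass}(ii) and for $h\le1$, it has at most $2^s/(m_0h^s)$ points, because the balls of radius $h/2$ around them are disjoint.

\section{Qualitative uniqueness}\label{sec:qual}

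\subsection{A one-scale estimate}

For $a,a'\in\X$, let $w(a,a')$ be the length of the interval $\{\phi(a)-\phi(a'):\phi\in\Phi^0(\rho_N)\}$. If $f$ is a difference of two elements of $\Phi^0(\rho_N)$, then $|f(a)-f(a')|\le w(a,a')$.

\begin{lemma}\label{lem:onescale}
Let Assumption \ref{ass}(i) hold. If $B(a,r)$ and $B(a',r)$ both have $\rho$-mass at least $m>0$, then
\[
\E\big[(w(a,a')-4r)_+\big]\le\frac{2\,\dd(a,a')}{\sqrt{Nm}} .
\]
\end{lemma}

\begin{proof}
Use Section \ref{sec:coupling} with one label, the points $a^+=a$ and $a^-=a'$, radius $r$ and weight $m$. Then \eqref{eq:dominate} holds. Select all the labelled points, whose number is $n\sim\Bin(N,m)$.

Let $[z_u^-,z_u^+]$ be the range of $\phi(a)-\phi(a')$ on $\Phi^0(\nu_u)$. For $u>u'$, inequality \eqref{eq:monotone} gives $z^-_u\ge z^+_{u'}-4r$. The possibly empty intervals $[z^-_u,z^+_u-4r)$ are therefore disjoint. They lie in $[-\dd(a,a'),\dd(a,a')]$, so
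\[
\sum_{u=0}^n(z^+_u-z^-_u-4r)_+\le2\,\dd(a,a') .
\]
By Lemma \ref{lem:coupling}(i) and \eqref{eq:binomial}, the expectation in the statement is at most $2\,\dd(a,a')\,\E[(n+1)^{-1/2}]$. We conclude by Jensen's inequality and $\E[(n+1)^{-1}]\le(Nm)^{-1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qual}: Continuous costs}

Replace $\X$ by $\spt\rho$, and replace the metric by
\[
\dd(x,x')+\max_{y\in\Y}|c(x,y)-c(x',y)|,
\]
which induces the same topology. After dividing the cost and the metric by a constant, Assumption \ref{ass}(i) holds. Fix $r>0$ and an $r$-net $Z$, and let $m=\min_{a\in Z}\rho(B(a,r))>0$. Differences of potentials are $2$-Lipschitz, so $D_N(0)\le4r+\max_{a,a'\in Z}w(a,a')$. Lemma \ref{lem:onescale} gives
\[
\E[D_N(0)]\le8r+\frac{2|Z|^2}{\sqrt{Nm}}
\]
for every $\mu$. Apply Lemma \ref{lem:rep}, let $N\to\infty$, and then let $r\to0$. \qed

\section{Geometry of the set of empirical potentials}\label{sec:geometry}

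In this section, Assumption \ref{ass} holds with $s\ge2$. For $\mathbf a=(a_0,\dots,a_k)\in\X^{k+1}$, define the projection
\[
\pi_{\mathbf a}:\LL\to[-1,1]^k,\qquad\pi_{\mathbf a}(\phi)=\big(\phi(a_i)-\phi(a_{i-1})\big)_{i=1}^k .
\]
We denote Lebesgue measure on $\R^k$ by $\vol$.

\subsection{Two potentials span a cube}

\begin{lemma}\label{lem:cube}
Let $\phi_0,\phi_1\in\Phi^\tau(\nu)$ and $f=\phi_1-\phi_0$. For every non-decreasing $1$-Lipschitz function $\theta:\R\to\R$, we have $\phi_0+\theta\circ f\in\Phi^{2\tau}(\nu)$. Consequently, if $f(a_i)-f(a_{i-1})\ge\varepsilon>0$ for $i=1,\dots,k$, then
\[
\vol\big(\pi_{\mathbf a}(\Phi^{2\tau}(\nu))\big)\ge\varepsilon^k .
\]
\end{lemma}

\begin{proof}
Put $\chi_0=\phi_0+\theta\circ f$ and $\chi_1=\phi_1-\theta\circ f$. Given $x,x'$, there is $t\in[0,1]$ such that $\theta(f(x))-\theta(f(x'))=t(f(x)-f(x'))$. The increments of $\chi_0$ and $\chi_1$ between $x$ and $x'$ are thus convex combinations of those of $\phi_0$ and $\phi_1$. Hence $\chi_0,\chi_1\in\LL$. Moreover, for every $y$,
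\begin{align*}
\chi_0(x)+\chi_1(x')&=(1-t)\big(\phi_0(x)+\phi_1(x')\big)+t\big(\phi_1(x)+\phi_0(x')\big)\\
&\le c(x,y)+c(x',y)-\phi_0^c(y)-\phi_1^c(y).
\end{align*}
Since $x$ and $x'$ are arbitrary, $\chi_0^c+\chi_1^c\ge\phi_0^c+\phi_1^c$. Also $\chi_0+\chi_1=\phi_0+\phi_1$, so
\[
\K_\nu(\chi_0)+\K_\nu(\chi_1)\ge2\max\nolimits_\LL\K_\nu-2\tau .
\]
As $\K_\nu(\chi_1)\le\max_\LL\K_\nu$, we obtain $\chi_0\in\Phi^{2\tau}(\nu)$.

For the last claim, let $z\in[0,\varepsilon]^k$. Choose $\theta$ to be affine with increment $z_i$ on each interval $[f(a_{i-1}),f(a_i)]$, and constant on the two remaining half-lines. Then $\pi_{\mathbf a}(\chi_0)=\pi_{\mathbf a}(\phi_0)+z$.
\end{proof}

\subsection{Volume bounds}

From now on,
\[
b:=\lceil\Lambda_N\rceil,\qquad k:=\lceil\log N\rceil,\qquad\tau_h:=h\sqrt{h^s/N}.
\]
``For large $N$'' means for $N$ above a threshold depending only on $m_0$ and $s$. Note that $b$ grows faster than every power of $\log N$.

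\begin{proposition}\label{prop:volume}
For large $N$, all $h\in[N^{-1/s},1]$ and all $\mathbf a\in\X^{k+1}$,
\[
\E\Big[\vol\big(\pi_{\mathbf a}(\Phi^{2\tau_h}(\rho_N))\big)\Big]\le(b^5h)^k .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Scales.} For $j\ge0$, set
\[
S_0=\big\lceil\sqrt{Nh^s}\,\big\rceil,\qquad S_j=(2b)^jS_0,\qquad n_j=(bS_j)^2,\qquad r_j=\big(b^3S_j^2/N\big)^{1/s}.
\]
Let $J$ be the least $j\ge0$ with $r_j>1$. We have $1\le S_0\le2\sqrt{Nh^s}$ and $s\ge2$. Therefore
\begin{equation}\label{eq:scales}
r_j\le2b^{3/2}h\,(2b)^j,\qquad(2b)^{-J}\le b^{3/2}S_0/\sqrt N\le2b^{3/2}h .
\end{equation}
If $J\ge1$, then $r_{J-1}\le1$ implies $b^{2J}\le N$. So $J\le\log N/(2\log b)$ in all cases. Since $(\log b)^2\ge\log N\log\log N$, for large $N$ we get
\begin{equation}\label{eq:J}
8^J\le b,\qquad2kJ\le m_0b,\qquad kJe^{-b^2/4}\le N^{-k}.
\end{equation}
If $J=0$, then \eqref{eq:scales} gives $2\le4b^{3/2}h\le b^5h$, and the trivial bound $2^k$ on the volume suffices. We assume $J\ge1$.

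\emph{Step 2: Labels.} Apply Section \ref{sec:coupling} with the labels $\alpha=(i,j)$, where $1\le i\le k$ and $0\le j<J$, and with
\[
a^+_\alpha=a_i,\qquad a^-_\alpha=a_{i-1},\qquad r_\alpha=r_j,\qquad\kappa_\alpha=2n_j/N=2r_j^s/b .
\]
Since $r_j\le1$, we have $\rho^\pm_\alpha\le\rho/(m_0r_j^s)$. The left side of \eqref{eq:dominate} is thus at most $\frac{2kJ}{m_0b}\rho$, which is at most $\rho$ by \eqref{eq:J}.

The number of points labelled $(i,j)$ is binomial with mean $2n_j$. By Chernoff's bound, it is less than $n_j$ with probability at most $e^{-n_j/4}\le e^{-b^2/4}$. By \eqref{eq:J}, the event that this happens for some label contributes at most $2^kN^{-k}\le(2h)^k$ to the expectation.

Condition on labels outside that event, and select the first $n_j$ indices labelled $(i,j)$. Condition also on the family $(\nu_u)_u$, and put
\[
P_u:=\pi_{\mathbf a}(\Phi^{2\tau_h}(\nu_u))\subseteq[-1,1]^k .
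\]
By Lemma \ref{lem:coupling}(i), it remains to bound $\sum_u\Prob(U=u)\vol(P_u)$.

\emph{Step 3: Digits.} Decompose each coordinate of $u$ as
\[
u_{ij}=\bar u_{ij}+S_je_{ij},\qquad e_{ij}:=\lfloor u_{ij}/S_j\rfloor\bmod b\ \in\{0,\dots,b-1\}.
\]
The remainder $\bar u_{ij}$ lies in $R_j:=\{lbS_j+l':l\ge0,\ 0\le l'<S_j\}$, where $l$ and $l'$ are integers. Assemble the digits into a vector $v(u)\in\Z^k$ by
\[
v_i(u):=\sum_{j<J}(2b)^je_{ij}\ \in\big[0,(2b)^J\big].
\]
We claim that, as $u$ ranges over the vectors with a given remainder $\bar u$, the sets $P_u+b^3h\,v(u)$ are pairwise disjoint.

Let $u\ne u'$ have the same remainder, and write $v=v(u)$, $v'=v(u')$. Consider an index $i$ for which some digits differ, and let $j(i)$ be the largest $j$ with $e_{ij}\ne e'_{ij}$. Then
\begin{equation}\label{eq:digits}
|v_i-v_i'|\ge(2b)^{j(i)}-(b-1)\sum_{j<j(i)}(2b)^j\ge\tfrac12(2b)^{j(i)} .
\end{equation}
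In particular $v\ne v'$, so $\|v-v'\|\ge1$. Summing over such $i$ and using \eqref{eq:scales} and \eqref{eq:digits},
\[
4\sum_{i,j}r_j|u_{ij}-u'_{ij}|\le8b^{5/2}hS_0\sum_i\sum_{j\le j(i)}(2b)^{2j}\le64\,b^{5/2}hS_0\,\|v-v'\|^2 .
\]
Take $z=\pi_{\mathbf a}(\phi)\in P_u$ and $z'=\pi_{\mathbf a}(\phi')\in P_{u'}$, and apply \eqref{eq:monotone} with $\tau=2\tau_h$. Its left side equals $S_0\langle v-v',z-z'\rangle$, and $2N\tau=4h\sqrt{Nh^s}\le4hS_0$. Hence, for large $N$,
\[
\langle v-v',z-z'\rangle\ge-(64b^{5/2}+4)\,h\,\|v-v'\|^2>-b^3h\,\|v-v'\|^2 .
\]
This rules out $z+b^3hv=z'+b^3hv'$, and proves the claim. The disjoint sets all lie in the cube $[-1,1+b^3h(2b)^J]^k$. So, for every remainder $\bar u$,
\begin{equation}\label{eq:packing}
\sum_{u\text{ with remainder }\bar u}\vol(P_u)\le\big(2+b^3h(2b)^J\big)^k .
\end{equation}

\emph{Step 4: The law of the digits.} Let $p_j$ be the mass function of $\Bin(n_j,\frac12)$. By \eqref{eq:binomial}, $\max p_j\le1/(bS_j)$. Split the non-negative integers into the windows $[lbS_j,(l+1)bS_j)$, and let $p_j^*(n)$ be the maximum of $p_j$ on the window containing $n$.

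We add up these maxima over the windows. A window containing a mode and its two neighbours contribute at most $3/(bS_j)$. On any other window, unimodality bounds the maximum by the average of $p_j$ over the adjacent window on the side of the mode. These adjacent windows are distinct, so their averages add up to at most $1/(bS_j)$. Each window contains $S_j$ elements of $R_j$. Therefore
\begin{equation}\label{eq:windows}
\sum_{n\in R_j}p_j^*(n)\le4/b .
\end{equation}
The integers $u_{ij}$ and $\bar u_{ij}$ lie in the same window, so $\Prob(U=u)\le\prod_{i,j}p_j^*(\bar u_{ij})$. We sum first over the vectors with a given remainder, using \eqref{eq:packing}, and then over the remainders, using \eqref{eq:windows}:
\[
\sum_u\Prob(U=u)\vol(P_u)\le(4/b)^{kJ}\big(2+b^3h(2b)^J\big)^k=\Big[8^J\big(2(2b)^{-J}+b^3h\big)\Big]^k .
\]
By \eqref{eq:scales} and \eqref{eq:J}, this is at most $(2b^4h)^k$. Adding the contribution $(2h)^k$ from Step 2 gives the result.
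\end{proof}

\section{Quantitative uniqueness}\label{sec:quant}

\subsection{Proof of Theorem \ref{thm:approx}: Approximate optimisers}

Assumption \ref{ass}(ii) remains true when $s$ is increased, so we may suppose $s=\bar s\ge2$. Let $h_0=\max(\sigma,N^{-1/s})$. We first show that for large $N$ and each $h\in[h_0,1]$,
\begin{equation}\label{eq:fixedh}
\Prob\big(D_N(\tau_h)>b^{10}h\big)\le b^{-k}.
\end{equation}

\emph{Step 1: A deterministic walk through $\X$.} Let $Z$ be an $h$-net, so that $|Z|\le2^sN/m_0$. Join two points of $Z$ when their distance is at most $3h$. This graph is connected, because $\X$ is $h$-connected. A walk around a spanning tree visits all of $Z$ in at most $2|Z|$ steps.

Let $Q$ be the least integer with $b^Q\ge2^{s+1}N/m_0$. Repeating the last point of the walk as needed, we obtain a sequence $x_0,\dots,x_{b^Q}$ that visits all of $Z$ and satisfies $\dd(x_l,x_{l+1})\le3h$. We have $Q\log(4k)=(1+o(1))\log b$. So, for large $N$,
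\begin{equation}\label{eq:Q}
b^Q\le N^2,\qquad(4k)^Q\le b^2/2 .
\end{equation}

For $0\le q\le Q$, a \emph{block of height $q$} is an interval $[lb^q,(l+1)b^q]\subseteq[0,b^Q]$ with $l$ an integer. If $q\ge1$, it is the union of $b$ blocks of height $q-1$, whose $b+1$ endpoints we call its \emph{nodes}. There are at most $b^Q$ blocks of positive height.

\emph{Step 2: The good event.} Put $\varepsilon=b^8h$. Let $\mathcal T$ be the family of tuples $(x_{l_0},\dots,x_{l_k})$ in which $l_0,\dots,l_k$ are nodes of one and the same block, in any order. This family is deterministic, and $|\mathcal T|\le N^2(b+1)^{k+1}$. Consider the event
\begin{equation}\label{eq:good}
\forall\mathbf a\in\mathcal T,\qquad\vol\big(\pi_{\mathbf a}(\Phi^{2\tau_h}(\rho_N))\big)<\varepsilon^k .
\end{equation}
By Proposition \ref{prop:volume} and Markov's inequality, it fails with probability at most
\[
N^2(b+1)^{k+1}b^{-3k}\le2b\,(2e^2)^k\,b^{-2k}\le b^{-k}
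\]
for large $N$. Here we used $N\le e^k$.

\emph{Step 3: Oscillation on blocks.} Assume \eqref{eq:good}. Let $\phi_0,\phi_1\in\Phi^{\tau_h}(\rho_N)$ and $f=\phi_1-\phi_0$. Let $g:[0,b^Q]\to\R$ be the piecewise affine interpolation of $l\mapsto f(x_l)$. Denote by $\omega_q$ the largest oscillation of $g$ on a block of height $q$. Then $\omega_0\le6h\le\varepsilon$.

Let $I$ be a block of height $q+1$. Among the values of $g$ at its nodes, choose a maximal subset $V$ whose elements are at least $\varepsilon$ apart. If $V$ had $k+1$ or more elements, we could list $k+1$ of the corresponding nodes in increasing order of $g$. Lemma \ref{lem:cube} would then contradict \eqref{eq:good}. Hence $|V|\le k$.

Every value of $g$ on $I$ is within $\omega_q$ of a value at a node, and so within $\varepsilon+\omega_q$ of $V$. Since $g(I)$ is an interval, its length is at most $2k(\varepsilon+\omega_q)$. Thus $\omega_{q+1}\le2k(\varepsilon+\omega_q)$, and by induction $\omega_q\le(4k)^q\varepsilon$. Every point of $\X$ is within $h$ of the walk, so \eqref{eq:Q} gives
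\[
\osc f\le\omega_Q+4h\le\tfrac12b^{10}h+4h\le b^{10}h .
\]
This proves \eqref{eq:fixedh}.

\emph{Step 4: All values of $\tau$.} Since $h_0\ge N^{-1/2}$, there are at most $k$ numbers $h=2^ih_0\le1$ with $i\ge0$ an integer. The bound $D_N(\tau_h)\le b^{10}h$ holds for all of them outside an event of probability at most $kb^{-k}\le\exp(-(\log N)^{3/2})$.

Given $\tau$, let $h_*$ be the maximum appearing in \eqref{eq:approx}. If $h_*>1/2$, then \eqref{eq:approx} follows from $D_N(\tau)\le2$. Otherwise, choose one of the numbers above with $h_*\le h<2h_*$. Then $N\tau^2\le h^{s+2}$, which means $\tau\le\tau_h$. Therefore $D_N(\tau)\le2b^{10}h_*\le\Lambda_N^{11}h_*$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Connected supports}

Apply Theorem \ref{thm:approx} with $\sigma=N^{-1/\bar s}$ and $\tau=0$. With Lemma \ref{lem:rep}, this gives \eqref{eq:main}. The diameter never exceeds $1$, so the upper bound in \eqref{eq:sharp} follows. The lower bound is provided by Examples \ref{ex:corner} and \ref{ex:half} below. \qed

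\subsection{Proof of Theorem \ref{thm:disconnected}: Arbitrary supports}

Constants in this proof depend only on $m_0$ and $s$. Let $h=N^{-1/(3s)}$, and let $J$ be the least integer with $2^Jh\ge1$. For $0\le j\le J$, take a $2^jh$-net $Z_j$. Then $Z_J$ is a single point, and $|Z_j|\le C(2^jh)^{-s}$ for $j<J$. Give each $a\in Z_j$, $j<J$, a parent $\hat a\in Z_{j+1}$ with $\dd(a,\hat a)\le2^{j+1}h$. Following parents up to $Z_J$ shows that
\[
D_N(0)\le4h+2\sum_{j<J}\max_{a\in Z_j}w(a,\hat a).
\]
At level $j$, use Lemma \ref{lem:onescale} with radius $r=2^{-j(s-1)/s}h$ and $m=m_0r^s$. Since $Nh^{3s}=1$,
\[
\E\Big[\max_{a\in Z_j}w(a,\hat a)\Big]\le4r+\frac{C(2^jh)^{1-s}}{\sqrt{Nr^s}}=\big(4\cdot2^{-j(s-1)/s}+C\,2^{-j(s-1)/2}\big)h .
\]
These bounds are summable in $j$ because $s>1$. Hence $\E[D_N(0)]\le Ch$, and Lemma \ref{lem:rep} applies. The lower bound is Example \ref{ex:cantor}. \qed

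\subsection{Proofs of Corollaries \ref{cor:stable} and \ref{cor:unbounded}: Stability, unbounded targets}

Work on the event \eqref{eq:approx} with $\sigma=N^{-1/\bar s}$. Let $t\ge1/N$, $\phi\in\Phi^0(\rho_N)$, $\phi'\in\LL$ and $\omega=\osc(\phi-\phi')$. We claim that
\begin{equation}\label{eq:selfbound}
\phi'\in\Phi^{t\omega}(\rho_N)\quad\Longrightarrow\quad\omega\le\Lambda_N^{22}(Nt^2)^{1/\bar s}.
\end{equation}
Indeed, \eqref{eq:approx} with $\tau=t\omega$ gives either $\omega\le\Lambda_N^{11}N^{-1/\bar s}$ or $\omega^{\bar s}\le\Lambda_N^{11(\bar s+2)}Nt^2$. Both imply the claim, as $Nt^2\ge1/N$ and $\bar s+2\le2\bar s$.

\begin{proof}[Proof of Corollary \ref{cor:stable}]
By the definition of the transform, $\osc(\phi^c-(\phi')^c)\le\omega$. The optimality of $\phi'$ for $(\rho',\mu')$ gives
\[
\K_{\rho_N}(\phi)-\K_{\rho_N}(\phi')\le\int(\phi-\phi')\di(\rho_N-\rho')+\int\big(\phi^c-(\phi')^c\big)\di(\mu-\mu')\le t\omega .
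\]
Now apply \eqref{eq:selfbound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:unbounded}]
Let $\Y_0=B(0,(2NM)^{1/q})$, so that $\mu(\R^d\setminus\Y_0)\le1/(2N)$. Let $\mu_0$ be $\mu$ conditioned on $\Y_0$. Then $\|\mu-\mu_0\|_{TV}\le1/(2N)$. Divide the metric by $\max(1,\diam\X)$, and divide the cost by a suitable number $C(\X,p,q,M)N^{(p-1)/q}$. Assumption \ref{ass} then holds on $\X\times\Y_0$. We use the notation $\K$, $\Phi^\tau$ and the implication \eqref{eq:selfbound} for the target $\mu_0$. Fix $\phi\in\Phi^0(\rho_N)$.

For a function $f$ on the sample, write $f^\sharp(y)=\min_i\big(c(X_i,y)-f(X_i)\big)$. Let $\chi\in\Phi_c(\rho_N,\mu)$, so that $(\chi,\chi^\sharp)$ is an optimal pair. Define
\[
\phi':=\inf_{y\in\Y_0}\big(c(\cdot,y)-\chi^\sharp(y)\big).
\]
As in Lemma \ref{lem:rep}, we have $\phi'\in\LL$, $\phi'\ge\chi$ on the sample, and $(\phi')^c\ge\chi^\sharp$ on $\Y_0$.

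By Kantorovich duality \cite[Theorem 5.10]{Villani}, there is a coupling of $\rho_N$ and $\mu$ concentrated on the set where $\chi(x)+\chi^\sharp(y)=c(x,y)$. Each $X_i$ has mass at least $1/N$, so it sends some mass into $\Y_0$. Hence $\phi'=\chi$ on the sample.

Let $\omega=\osc(\phi-\phi')$, so that $\osc(\phi^\sharp-\chi^\sharp)\le\omega$. Using $\phi^c\le\phi^\sharp$, and then the optimality of $(\chi,\chi^\sharp)$ for $\mu$,
\[
\K_{\rho_N}(\phi)-\K_{\rho_N}(\phi')\le\int(\phi-\chi)\di\rho_N+\int(\phi^\sharp-\chi^\sharp)\di\mu_0\le\int(\phi^\sharp-\chi^\sharp)\di(\mu_0-\mu)\le\frac\omega N .
\]
By \eqref{eq:selfbound}, $\omega\le\Lambda_N^{22}N^{-1/\bar s}$. This holds for every $\chi$, with the same $\phi$. Undoing the scaling of the cost completes the proof.
\end{proof}

\subsection{Examples: Optimality of the exponents}

In the first three examples, $\rho$ and $x_0$ are as in the second part of Theorem \ref{thm:main}. We put $R=\max_\X\dd(\cdot,x_0)$, which is positive because $x_0$ is not an atom. The letter $\beta$ denotes positive constants independent of $N$.

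\begin{example}[The exponent $1/s$]\label{ex:corner}
Let $\Y=\{y_0,y_1\}$ and $\mu=\frac1N\delta_{y_0}+\frac{N-1}N\delta_{y_1}$. Put $\ell=c(\cdot,y_0)-c(\cdot,y_1)$, and let $\ell_{(1)}\le\ell_{(2)}$ be the two smallest of the values $\ell(X_i)$. For $t\in[\ell_{(1)},\ell_{(2)}]$, consider the admissible pair
\[
\phi_t=c(\cdot,y_1)+\min(\ell-t,0),\qquad\psi_t(y_0)=t,\quad\psi_t(y_1)=0 .
\]
It satisfies the constraint with equality on the plan that sends a lowest point to $y_0$ and all the others to $y_1$. So it is optimal, and the diameter is at least $(\ell_{(2)}-\ell_{(1)})/2$.

Take $c(\cdot,y_0)=\dd(\cdot,x_0)$ and $c(\cdot,y_1)=0$. With $r=N^{-1/s}$ and $N$ large,
\[
\Prob\big(\ell_{(1)}\le r,\ \ell_{(2)}>2r\big)\ge m_0\,(1-2^sM_0/N)^{N-1}\ge\beta .
\]
The expected diameter is therefore at least $\beta N^{-1/s}$.

For the uniform measure on $[0,1]^d$, one may instead use the quadratic cost with $y_0=0$ and $y_1=(1,\dots,1)$. Then $\ell(x)+d=2\sum_ix_i$, and $\rho(\ell+d\le r)$ is a constant multiple of $r^d$ for small $r$. The same argument gives the lower bound $\beta N^{-1/d}$.
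\end{example}

\begin{example}[The exponent $1/2$]\label{ex:half}
Let $\ell=\dd(\cdot,x_0)$, $\Y=[0,R]$ and $c(x,y)=|\ell(x)-y|$. Let $F$ and $F_N$ be the distribution functions of $\ell$ under $\rho$ and $\rho_N$. Let $\mu$ have the distribution function
\[
G=\tfrac1N\min\big(N,\lfloor(N+1)F\rfloor\big).
\]
Then $NG(t)$ is a mode of $NF_N(t)\sim\Bin(N,F(t))$. By Chebyshev's inequality, this law puts mass at least $3/4$ on at most $3\sqrt N$ integers. Hence $\Prob(F_N(t)=G(t))\ge1/(4\sqrt N)$.

By the usual formula for transport on the line, the optimal cost is $\int|F_N-G|\di t$. For $1$-Lipschitz $g$, the pair $(g\circ\ell,-g)$ is admissible and has value $\int g'(G-F_N)\di t$. It is optimal whenever $g'=\sgn(G-F_N)$ on $\{F_N\ne G\}$.

The set $A=\{t:0<F_N(t)=G(t)<1\}$ lies between the smallest and the largest of the values $\ell(X_i)$. Comparing the choices $g'=1$ and $g'=-1$ on $A$ shows that the diameter is at least the length of $A$. Since $0<F<1$ on $(0,R)$, the set $\{0<G<1\}$ has length at least $R/2$ once $N$ is large. By Fubini's theorem, the expected diameter is then at least $R/(8\sqrt N)$.
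\end{example}

\begin{example}[The power of $\tau$]\label{ex:tau}
For $0<h\le R$, let $\ell=\min(\dd(\cdot,x_0),h)$, $\Y=[0,h]$, $c(x,y)=|\ell(x)-y|$ and $\mu=\ell_\#\rho$. With $F$ and $F_N$ defined as above, the optimal cost $W=\int_0^h|F_N-F|\di t$ satisfies $\E[W]\le h\sqrt{M_0h^s/N}$. Since $(\pm\ell)^c(y)\ge\mp y$, we have $\K_{\rho_N}(\pm\ell)\ge-W$. So both $\ell$ and $-\ell$ belong to $\Phi^{2W}(\rho_N)$. By Markov's inequality, with probability at least $1/2$,
\[
D_N(\tau)\ge2h\qquad\text{for }\tau=4h\sqrt{M_0h^s/N}.
\]
Here $h$ is a constant multiple of $(N\tau^2)^{1/(s+2)}$, which matches \eqref{eq:approx} when $s\ge2$.
\end{example}

\begin{example}[The exponent $1/(3s)$]\label{ex:cantor}
Let $\X=\Y=\{0,1\}^{\N}$, with $\dd(x,y)=2^{-i/s}$ when the longest common prefix of $x$ and $y$ has length $i$. Let $c=\dd$, and let $\mu=\rho$ be the uniform product measure. Assumption \ref{ass} holds with $m_0=1/2$. This space is bi-Lipschitz to a Cantor set in $\R^d$ for any $d>s$, through the map $x\mapsto\sum_ix_i2^{-i/s}\mathbf e_{i\bmod d}$.

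Give each cylinder $A$ of generation $i\ge1$ the weight $\lambda_A=\frac12(2^{1/s}-1)2^{-i/s}$. Then
\[
\dd(x,y)=\sum_A\lambda_A|\one_A(x)-\one_A(y)| .
\]
By the classical formula for transport on trees, see for instance \cite{Kloeckner}, the optimal cost is $\sum_A\lambda_A|\rho_N(A)-\rho(A)|$. So $(\phi,-\phi)$ is an optimal pair whenever $\phi=\sum_A\epsilon_A\lambda_A\one_A$, with $|\epsilon_A|\le1$ and with $\epsilon_A=\sgn(\rho_N(A)-\rho(A))$ for the cylinders where this sign is non-zero. If $\rho_N(A)=\rho(A)$ for some $A$, then $A$ contains some but not all of the sample, and the diameter is at least $\lambda_A$.

Let $N=M^3$ with $M=2^j\ge4$. Let $T$ be the number of cylinders of generation $j$ that contain exactly $M^2=N/M$ sample points. By Stirling's formula, each of the $M$ cylinders does so with probability comparable to $1/M$. Given that one does, the count in another has the law $\Bin(M^3-M^2,1/(M-1))$, and equals $M^2$ with probability $O(1/M)$. Thus $\E[T]\ge\beta$ and $\E[T^2]=O(1)$. By the Cauchy--Schwarz inequality, $\Prob(T\ge1)\ge\beta$. The expected diameter is therefore at least $\beta\,2^{-j/s}=\beta N^{-1/(3s)}$.
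\end{example}

\end{document}
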